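\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\W}{\mathrm{W}_2}

\begin{document}

\begin{flushleft}
{\Large\textbf{A Direct Proof of Uniqueness of Fr\'echet Means for Flat Groupings of Persistence Diagrams}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

A finite collection of persistence diagrams can have several Fr\'echet means. Cao and Monod showed that there is only one when the diagrams admit a flat grouping, that is, when their points form small clusters lying far from each other and from the diagonal. Their proof rests on an existence theorem for Fr\'echet means, a structure theorem for minimizers, and a variance formula for arbitrary groupings. In this paper, we give a half-page proof that needs none of the three. It sums one Euclidean identity along arbitrary matchings and uses only the definition of the Wasserstein distance. The same argument shows that the Fr\'echet function grows quadratically near the mean, and it applies under a weaker condition than flatness.

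\paragraph{Keywords:} Flat groupings; Fr\'echet means; persistence diagrams; Wasserstein distance.

\section{Introduction}
\label{sec:intro}

Persistent homology records the scales at which the topological features of a dataset appear and disappear. Its output, a \emph{persistence diagram}, lies in a metric space with no linear structure, so the natural way to average diagrams is to minimize the mean squared distance to them. A minimizer is called a \emph{Fr\'echet mean}. There may be more than one, which makes it hard to compare the mean of a sample with that of its population. \citet[Theorem 10]{cao} proved that the mean is unique whenever the diagrams admit a \emph{flat grouping}. This paper gives a short, self-contained proof of their theorem.

\paragraph{Related Work.}

The only earlier proof that we know of is the original one, which has four steps.
\begin{enumerate}[(a)]
\item A Fr\'echet mean exists \citep{mileyko,turner}. This is a compactness argument in the space of diagrams.
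\item Every Fr\'echet mean is the mean of a grouping \citep[Theorem 3.3]{turner}, in the terminology of \citet{munch}. The published proof uses optimal matchings and supporting vectors in tangent cones.
\item The variance of any grouping is a sum of pairwise squared distances plus a correction from the diagonal \citep[Theorem 8]{cao}. This is computed by treating the components along and across the diagonal separately.
\item Comparing two columns at a time shows that a flat grouping has smaller variance than every other grouping.
\end{enumerate}
We keep the pairwise comparison in (d), which is Cao and Monod's idea, and dispense with (a)--(c).

The identity we use is the classical decomposition of a Euclidean mean squared distance, whose centered form also enters (c). \citet[Theorem 2.5]{turner} sum a two-point version along bijections to show that the space of diagrams has nonnegative curvature. The resulting kind of lower bound on a Fr\'echet function is known in Alexandrov geometry as the Lang--Schroeder--Sturm inequality \citep{lang,sturm}. For probability measures, the identity links barycenters to multi-marginal transport \citep{agueh}; see \citet[Section 2]{lindheim} for the discrete case and the pairwise lower bound. In that setting it is also known that compatible optimal maps can be averaged to produce a barycenter \citep{boissard}.

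\paragraph{Contributions.}

Our observation is that the identity can be applied to an arbitrary competing diagram and arbitrary matchings, before anything has been minimized. This has the following benefits.
\begin{itemize}
\item We obtain existence and uniqueness of the mean together, under exactly the hypotheses of Cao and Monod and without invoking any of the results above.
\item We obtain an explicit lower bound on how far the Fr\'echet function exceeds its minimum at any other diagram.
\item We can replace flatness by a nearest-neighbor condition that allows clusters of very different sizes.
\end{itemize}

Section \ref{sec:background} fixes conventions for diagrams and distances. Section \ref{sec:flat} recalls flat groupings and proves the theorem. Section \ref{sec:consequences} records two consequences, and Section \ref{sec:discussion} comments on the limits of the argument.

\section{Background: Persistence Diagrams and the Wasserstein Distance}
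\label{sec:background}

In this section, we recall the space in which means are taken, with the conventions of \citet{cao}. Write $\Omega=\{(b,d)\in\mathbb{R}^2 : b<d\}$, let $\partial\Omega$ be the diagonal, and let $\|\cdot\|$ be the Euclidean norm.

\begin{definition}
A \emph{persistence diagram} consists of a locally finite multiset in $\Omega$, whose elements are its \emph{off-diagonal points}, and countably infinitely many copies of each point of $\partial\Omega$.
\end{definition}

Different copies of a point count as different elements. We specify a diagram by listing its off-diagonal points.

\begin{definition}
The \emph{cost} of a bijection $\phi:D\to D'$ between diagrams, and the \emph{2-Wasserstein distance} $\W$, are given by
\[
c(\phi)=\sum_{y\in D}\|y-\phi(y)\|^2\in[0,\infty],
\qquad
\W^2(D,D')=\inf_\phi c(\phi).
\]
The diagrams at finite distance from the diagram with no off-diagonal points form the space $\mathcal{S}_2$.
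\end{definition}

Two standard facts follow directly from these definitions.

First, distinct diagrams are at positive distance. Indeed, if $p\in\Omega$ has different multiplicities in the two, then every bijection pairs a copy of $p$ with an element located elsewhere. By local finiteness, such elements are bounded away from $p$.

Second, leftover points can always be sent to the diagonal. Write $\|y-\partial\Omega\|$ for the distance from $y$ to $\partial\Omega$. If $M=\{m_1,\ldots,m_n\}$ is a diagram and $y_1,\ldots,y_n$ are distinct elements of $D$, possibly on the diagonal, then
\begin{equation}\label{eq:leftover}
\W^2(D,M)\le\sum_{i=1}^n\|y_i-m_i\|^2+\sum_{y\in D\setminus\{y_1,\ldots,y_n\}}\|y-\partial\Omega\|^2.
\end{equation}
To see this, send $y_i$ to $m_i$ and every other element to its orthogonal projection on $\partial\Omega$. Each point of $\partial\Omega$ receives countably infinitely many elements, which can be paired bijectively with its copies in $M$.

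\section{Flat Groupings and Uniqueness of their Fr\'echet Means}
\label{sec:flat}

Fix diagrams $D_1,\ldots,D_L$, not necessarily distinct, each with finitely many off-diagonal points. A \emph{Fr\'echet mean} of these diagrams is a minimizer over $\mathcal{S}_2$ of the \emph{Fr\'echet function}
\[
F(D)=\frac1L\sum_{j=1}^L\W^2(D,D_j).
\]
The competing diagram $D$ may have infinitely many off-diagonal points.

\begin{definition}[\citealp{munch,cao}]\label{def:flat}
A \emph{grouping} $G$ is a finite array with $L$ columns. Its $j$th column lists each off-diagonal point of $D_j$ once and is otherwise filled with the symbol $\partial\Omega$. Rows containing only this symbol play no role, and we discard them. The grouping is \emph{flat} if, for some $\lambda>0$,
\begin{enumerate}[(i)]
\item any two entries of the same row are at distance less than $\lambda$;
\item any two entries of different rows are at distance greater than $\lambda$;
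\item every off-diagonal entry is at distance greater than $\lambda$ from $\partial\Omega$.
\end{enumerate}
\end{definition}

By (i) and (iii), no row of a flat grouping contains both an off-diagonal point and $\partial\Omega$. If there are $n$ rows and $x_i^j$ is the entry in row $i$ and column $j$, we therefore have $D_j=\{x_1^j,\ldots,x_n^j\}$. The \emph{mean} of the grouping is the diagram
\[
\mathrm{mean}(G)=\{m_1,\ldots,m_n\},
\qquad
m_i=\frac1L\sum_{j=1}^L x_i^j\in\Omega.
\]

We can now state and prove the theorem of Cao and Monod, in a quantitative form.

\begin{theorem}\label{thm:main}
Let $G$ be a flat grouping of $D_1,\ldots,D_L$ with constant $\lambda$, and let $M=\mathrm{mean}(G)$. Choose $a\in[0,\lambda)$ such that every row has diameter at most $a$, and put $\delta=(\lambda^2-a^2)/L^2>0$. Then
\begin{equation}\label{eq:main}
F(D)\ge F(M)+\min\{\W^2(D,M),\,\delta\}
\qquad\text{for all } D\in\mathcal{S}_2.
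\end{equation}
In particular, $M$ is the unique Fr\'echet mean of $D_1,\ldots,D_L$.
\end{theorem}

\begin{proof}
Any points $y,z_1,\ldots,z_L\in\mathbb{R}^2$ satisfy
\[
\frac1L\sum_j\|y-z_j\|^2=\Big\|y-\frac1L\sum_j z_j\Big\|^2+\frac1{L^2}\sum_{j<\ell}\|z_j-z_\ell\|^2,
\]
as one sees by translating $y$ to the origin and expanding: the cross terms cancel. Given a diagram $D$ and bijections $\phi_j:D\to D_j$, put $\bar\phi(y)=\frac1L\sum_j\phi_j(y)\in\mathbb{R}^2$. Taking $z_j=\phi_j(y)$ and summing these nonnegative terms over $y\in D$ gives
\begin{equation}\label{eq:identity}
\frac1L\sum_j c(\phi_j)
=\underbrace{\sum_{y\in D}\|y-\bar\phi(y)\|^2}_{A}
+\underbrace{\frac1{L^2}\sum_{j<\ell}c(\phi_\ell\circ\phi_j^{-1})}_{P}.
\end{equation}

First take $D=M$, and let $\phi_j$ send each $m_i$ to $x_i^j$ and fix the diagonal. Then $A=0$, so
\[
F(M)\le V:=\frac1{L^2}\sum_{j<\ell}\sum_{i}\|x_i^j-x_i^\ell\|^2.
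\]

Now let $D$ and the $\phi_j$ be arbitrary. If $\phi_\ell\circ\phi_j^{-1}$ sends $x_i^j$ to $x_i^\ell$, then $x_i^j$ contributes $\|x_i^j-x_i^\ell\|^2$ to its cost. If it sends $x_i^j$ anywhere else, then by (ii) and (iii) the contribution exceeds $\lambda^2\ge\|x_i^j-x_i^\ell\|^2+L^2\delta$. Hence $P\ge V$, and even $P\ge V+\delta$ unless
\[
\phi_j^{-1}(x_i^j)=\phi_\ell^{-1}(x_i^\ell)
\qquad\text{for all $i$ and all $j<\ell$}.
\]
In that remaining case, call the common preimage $y_i$. Then $\bar\phi(y_i)=m_i$. Every other element of $D$ is sent into the line $\partial\Omega$ by each $\phi_j$, and hence by $\bar\phi$. So $A\ge\W^2(D,M)$ by \eqref{eq:leftover}.

In both cases $A+P\ge V+\min\{\W^2(D,M),\delta\}$. Taking the infimum of \eqref{eq:identity} over $\phi_1,\ldots,\phi_L$ and using $V\ge F(M)$ proves \eqref{eq:main}. Finally, $\W(D,M)>0$ for $D\ne M$, so $F(D)>F(M)$ for every such $D$.
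\end{proof}

Notice why steps (a)--(c) of the introduction do not arise. The bijections are never required to be optimal and $D$ is never required to be a minimizer, so no infimum has to be attained. The term $A$ measures the distance from $D$ to $M$ directly, so minimizers need not be classified. Diagonal elements are treated as ordinary points of the plane, so we never form the mean or variance of a row containing the symbol $\partial\Omega$.

\section{Convergence of Empirical Means and a Weaker Condition}
\label{sec:consequences}

In this section, we draw two consequences. The first is the sampling bound for flat groupings of \citet[Corollary 12]{cao}. As they point out, it reduces to a calculation with vectors once uniqueness is known.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, let $J_1,\ldots,J_B$ be independent and uniform on $\{1,\ldots,L\}$. Then $D_{J_1},\ldots,D_{J_B}$ have a unique Fr\'echet mean $\bar D$, and
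\[
\mathbb{E}[\W^2(\bar D,M)]\le\frac{\sigma^2}{B},
\qquad\text{where }\ \sigma^2=\frac1L\sum_{i,j}\|x_i^j-m_i\|^2.
\]
\end{corollary}

\begin{proof}
The sampled columns of $G$ still satisfy (i)--(iii). By Theorem \ref{thm:main}, $\bar D$ is unique and has the points $\frac1B\sum_b x_i^{J_b}$. Match the $i$th of these to $m_i$. For fixed $i$, the vectors $x_i^{J_b}-m_i$ are independent with mean zero, so
\[
\mathbb{E}[\W^2(\bar D,M)]\le\sum_i\mathbb{E}\Big\|\frac1B\sum_{b=1}^B(x_i^{J_b}-m_i)\Big\|^2=\frac{\sigma^2}{B}.\qedhere
\]
\end{proof}

The second consequence is that the clusters do not need a common scale $\lambda$.

\begin{corollary}\label{cor:nearest}
Let $D_j=\{x_1^j,\ldots,x_n^j\}$ for $j=1,\ldots,L$, where $n\ge1$ and $L\ge2$. Suppose that, for all $i$ and $j<\ell$, the point $x_i^j$ is strictly closer to $x_i^\ell$ than to any other element of $D_\ell$, including those on the diagonal. Then the diagram with points $m_i=\frac1L\sum_jx_i^j$ is the unique Fr\'echet mean of $D_1,\ldots,D_L$.
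\end{corollary}

\begin{proof}
Let $r_i^{j\ell}$ be the distance from $x_i^j$ to $D_\ell\setminus\{x_i^\ell\}$. It is attained, because this set consists of a line and finitely many points. Hence
\[
\delta:=\frac1{L^2}\min_{i,\ j<\ell}\Big((r_i^{j\ell})^2-\|x_i^j-x_i^\ell\|^2\Big)>0.
\]
Sending $x_i^j$ to any element of $D_\ell$ other than $x_i^\ell$ costs at least $\|x_i^j-x_i^\ell\|^2+L^2\delta$. This is the only estimate that the proof of Theorem \ref{thm:main} took from flatness, so \eqref{eq:main} holds with this $\delta$.
\end{proof}

\begin{example}
The diagrams $D_1=\{(0,2),(0,20)\}$ and $D_2=\{(0,2),(0,23)\}$ satisfy the hypothesis of Corollary \ref{cor:nearest}, so their unique mean is $\{(0,2),(0,21.5)\}$. They have no flat grouping: (iii) requires $\lambda<\sqrt2$, while (i), applied to the row of $(0,20)$, requires $\lambda>3$.
\end{example}

\section{Discussion}
\label{sec:discussion}

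We have derived the uniqueness theorem for flat groupings from the single identity \eqref{eq:identity}. Its pairwise term forces nearly optimal matchings to follow the grouping, and its other term then bounds the distance to the mean.

The resulting estimate \eqref{eq:main} is the Euclidean variance inequality with a cutoff $\delta$, and some cutoff is necessary. For the flat pair $D_1=\{(0,10)\}$, $D_2=\{(1,11)\}$ and the diagram $D$ with no off-diagonal points, we have $F(D)=\W^2(D,M)=50$, although $F(M)>0$. We have not tried to find the best value of $\delta$. The argument also depends on the cost being a squared Euclidean distance, so medians and means for other Wasserstein exponents would call for a different approach.

\end{document}
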